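# One Penalty for All Critical Points: An Integral Test for Regularized Asymmetric PSD Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymmetric Burer–Monteiro relaxation replaces $XX^\top$ by $XY^\top$ and charges $(\gamma/2)\|X-Y\|_F^2$ for the difference of the factors. Hu, Kannala, Zhao, Yao and Yue proved that a critical point has equal factors when $\gamma$ exceeds a spectral quantity evaluated at that point. Critical points move with $\gamma$, so this leaves open whether any penalty works at all of them.

We give a sharp answer for tame problems, which include all semialgebraic ones. Suppose the loss gradient is bounded by a function $\omega$ of the objective value. If $\int^\infty dt/\omega(t)=\infty$, then for every large $\gamma$ the symmetric and asymmetric problems have the same critical points, local minimizers and global minimizers. The loss may be nonconvex and nonsmooth, and the regularizer may be weakly convex and encode constraints. If the integral converges, we construct a coercive convex loss with one affine constraint for which every large penalty admits an unequal local minimizer. We also give an explicit threshold for smooth strongly convex losses and prove that an adaptive penalty rule stays bounded.

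## 1 Introduction

Many learning problems ask for a positive semidefinite (PSD) matrix that is too large to store. The symmetric Burer–Monteiro factorization (sBMF) works with a thin factor instead. For a loss $f$ and a regularizer or constraint $h$, it reads

$$\text{sBMF:}\quad \min_{X\in\mathbb R^{n\times r}}\ \Phi(X)=f(XX^\top)+h(X). \tag{1}$$

**Splitting the factor.** The asymmetric factorization (aBMF) uses two copies of the factor:

$$\text{aBMF:}\quad \min_{X,Y}\ \mathcal F_\gamma(X,Y)=f(XY^\top)+\tfrac12h(X)+\tfrac12h(Y)+\tfrac\gamma2\|X-Y\|_F^2. \tag{2}$$

For convex $f$ and $h$, each block is a convex problem. Hu et al. [8, Theorem 1] consider a convex transpose-symmetric $f$ and a $\sigma_h$-strongly convex $h$. They show that a critical point with loss subgradient $G$ has $X=Y$ if

$$\gamma>\tfrac14\lambda_{\max}(G+G^\top)-\tfrac14\sigma_h. \tag{3}$$

Both sides of (3) depend on $\gamma$. Raising the penalty may create new critical points with larger subgradients. The a priori bounds in [8] avoid this difficulty by restricting attention to an initial sublevel set.

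**Exactness on the whole space.** We prove that (3) holds at every critical point once $\gamma$ passes a finite threshold, and we determine the growth of the loss that this permits. In the simplest case, $f$ and $h$ are nonnegative and $\|\nabla f\|_F\le\omega(f)$. The criterion is

$$\int_0^\infty\frac{dt}{1+\omega(t)}=\infty. \tag{4}$$

It allows $\omega(t)\sim\sqrt t$, which covers Lipschitz gradients, and also $\omega(t)\sim t\log t$. For $\omega(t)\sim t\log^2t$, exactness can fail at all large penalties, even with convex $f$ and $h$.

Table 1: Critical points for which factor agreement is guaranteed, under the hypotheses of each work.

| Work | Model | Critical points covered |
|---|---|---|
| Zhu et al. [16], Li et al. [10] | Symmetric NMF | Those passing a pointwise test or in an initial sublevel set |
| Hu et al. [8] | Convex $f$ and $h$ | Those passing a pointwise test or in an initial sublevel set |
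| Yang et al. [15] | Least squares, weakly convex $h$ | Those passing a pointwise test |
| Hu [6] | Convex $f$ and $h$, or smooth $f$ and weakly convex $h$ | As in [8], with a sharper test; all of them for bounded gradients or structured least squares |
| This paper | Tame locally Lipschitz $f$, tame weakly convex $h$ | All of them, under the sharp condition (4) |

## 2 Related Work

Zhu et al. [16] and Li et al. [10] analyze (2) for symmetric nonnegative matrix factorization (NMF). Hu and Kwok [9] treat smooth convex losses with $h=0$, and Han et al. [4] transfer approximate KKT points of split semidefinite programs. Hu et al. [8] prove (3). Yang et al. [15, Theorem 3.1] allow weakly convex regularizers for least-squares losses, and their condition also involves the critical point.

The closest work is that of Hu [6]. It sharpens (3) for strongly convex losses and extends it to smooth nonconvex ones. It covers all critical points when the gradient is uniformly bounded, and for unregularized least squares with full or block observations. A LogDet model with a uniform upper bound on the gradient is treated in [7]. In the other direction, [6, Section 4.2] shows that no penalty is exact for the scalar loss $z^2(5/4+\sin\log(1+z^2))$. This loss is analytic and coercive and has a Lipschitz derivative. Our main theorem shows that its oscillation is essential, since no tame loss with these properties is a counterexample.

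Several tools are borrowed. Lemma 1 is the pointwise test of [8] in the signed form of [6], and Lemma 3 adapts the contraction to the midpoint in [6]. Differentiating along a tame curve of critical points is a standard route to Sard-type theorems; see [1] for the nonsmooth setting. Dividing the objective by the penalty is a familiar device in penalty methods. Condition (4) is named after Osgood [11] in the theory of differential equations.

**Contributions.**

- **Exactness at all critical points.** Theorem 1 removes both the pointwise hypothesis and the sublevel restriction of [8], without convexity or coercivity. For tame losses of linear measurements that are bounded below, no growth hypothesis is needed (Corollary 1).
- **A matching converse.** Theorem 2 gives a convex counterexample for every positive tame $\omega$ that violates (4). Proposition 1 shows that tameness is needed even for smooth convex losses.
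- **Explicit penalties.** Theorem 3 gives a closed-form threshold for smooth strongly convex losses. Theorem 4 analyzes an adaptive rule that [8] uses without a guarantee.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. Given a pair $(X,Y)$, we set $Z=XY^\top$, $D=X-Y$ and $U=(X+Y)/2$. The symmetric part of $G$ is $\operatorname{sym}G$. The Clarke subdifferential [2] of $f$ is $\partial f$; for convex $f$ it is the usual subdifferential.

## 3 Uniform Exactness of the Relaxation

All proofs are in Appendix A.

### 3.1 Critical Points and Tameness

**Assumption 1.** *The function $h$ is proper and closed, and $h-\frac{\sigma_h}2\|\cdot\|^2$ is convex for some $\sigma_h\in\mathbb R$.*

For $X\in\operatorname{dom}h$, the set $\partial h(X)$ consists of the matrices $H$ such that $h(X')\ge h(X)+\langle H,X'-X\rangle+\frac{\sigma_h}2\|X'-X\|^2$ for all $X'$.

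**Assumption 2.** *The loss $f:\mathbb R^{n\times n}\to\mathbb R$ is locally Lipschitz and $f(Z^\top)=f(Z)$. For some $\rho\ge0$, we have $\langle G,Z-Z^\top\rangle\ge-\frac\rho2\|Z-Z^\top\|^2$ whenever $G\in\partial f(Z)$.*

Every convex transpose-symmetric loss satisfies this with $\rho=0$. So does every locally Lipschitz function of $\operatorname{sym}Z$, convex or not, because its subgradients are symmetric. A transpose-symmetric loss with $L$-Lipschitz gradient satisfies it with $\rho=L$.

As in [8], a pair $(X,Y)$ is *critical* for (2) if there are $G\in\partial f(Z)$, $H_X\in\partial h(X)$ and $H_Y\in\partial h(Y)$ with

$$GY+\gamma D+\tfrac12H_X=0,\qquad G^\top X-\gamma D+\tfrac12H_Y=0. \tag{5}$$

A matrix $X$ is critical for (1) if $(G+G^\top)X+H=0$ for some $G\in\partial f(XX^\top)$ and $H\in\partial h(X)$. Local minimizers are understood to have finite value. They are critical by the standard sum and chain rules [2, 12].

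**Definition 1.** *A collection of sets and functions is* tame *if all its members are definable in one o-minimal expansion of the real field [14].*

Semialgebraic functions are tame. So are functions built from them by finitely many compositions with $\exp$ and $\log$. This includes the hinge, Huber, logistic and Cauchy losses, the $\ell_1$, MCP and SCAD penalties, and all polyhedral constraints.

### 3.2 An Integral Test for Factor Agreement

**Assumption 3.** *There are $\beta\ge0$, $m\in\mathbb R$ and a continuous nondecreasing $\omega:[0,\infty)\to[0,\infty)$ such that $E:=\mathcal F_\beta-m\ge0$ and*

$$\|G\|+2\rho\|U\|_2^2\le\omega\big(E(X,Y)\big)\qquad\text{for all }X,Y\in\operatorname{dom}h,\ G\in\partial f(Z).$$

If $f,h\ge0$ and $\rho=0$, it is enough that $\|G\|\le\omega(f(Z))$. The parameter $\beta$ accommodates linear terms such as $\operatorname{tr}Z$, which are unbounded below off the PSD cone.

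**Theorem 1.** *Let $f$ and $h$ be tame, and suppose that Assumptions 1–3 and (4) hold. There is a finite $\gamma_\star$ such that the following statements hold for every $\gamma>\gamma_\star$.*

*(i) Every solution of (5) satisfies*

$$\gamma>\tfrac12\lambda_{\max}(\operatorname{sym}G)+\rho\|U\|_2^2-\tfrac14\sigma_h. \tag{6}$$

*(ii) The critical points of (2) are exactly the pairs $(X,X)$ with $X$ critical for (1).*

*(iii) The same correspondence holds for local minimizers and for global minimizers, and $\inf\mathcal F_\gamma=\inf\Phi$.*

For $\rho=0$, inequality (6) is (3). Thus the hypothesis of [8, Theorem 1] becomes a conclusion. The critical set may be unbounded, and $\gamma_\star$ does not depend on an initialization.

**Interpretation.** If (6) failed for arbitrarily large $\gamma$, tameness would provide a differentiable curve of such critical points, parametrized by $\gamma$. Along this curve,

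$$\frac{d}{d\gamma}\,\frac{\mathcal F_\gamma-m}{\gamma-\beta}=-\frac{E}{(\gamma-\beta)^2}. \tag{7}$$

The quotient on the left is nonnegative, so $E/\gamma^2$ is integrable at infinity. On the other hand, failure of (6) forces $\omega(E)\ge\gamma$ for large $\gamma$. Under (4) these two facts are incompatible.

**Corollary 1.** *Let $h$ satisfy Assumption 1, and let $h$ and the functions below be tame. The conclusions of Theorem 1 hold in each of the following cases.*

*(a) $f(Z)=\langle C,Z\rangle+\sum_{i=1}^p\ell_i(\langle A_i,Z\rangle)$, where $C$ and the $A_i$ are symmetric, each $\ell_i:\mathbb R\to\mathbb R$ is locally Lipschitz and bounded below, and $h(X)+\langle C,XX^\top\rangle$ is bounded below.*

*(b) Assumption 2 holds with $\rho=0$, both $f$ and $h$ are bounded below, and $\|G\|\le K(1+f(Z)-\inf f)$ for a constant $K$ and all $G\in\partial f(Z)$. The last condition holds if $\nabla f$ is Lipschitz.*

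*(c) The loss is transpose-symmetric with Lipschitz gradient, $f(Z)\ge a\|Z\|-b$ for some $a>0$ and $b\in\mathbb R$, and $h$ has an affine minorant.*

In case (a), the scalar losses may be nonconvex and may grow at any rate. Case (c) contains every tame instance of the setting of [8, Corollary 1].

### 3.3 Sharpness of the Test

Both constructions below use $n=3$ and $r=1$, with coordinates indexed by $0,1,2$. Let $h_0$ be the indicator function of the plane $\{x\in\mathbb R^3:x_0=1\}$.

**Theorem 2.** *Let $\omega:[0,\infty)\to(0,\infty)$ be continuous, nondecreasing and tame, and suppose that (4) fails. There is a tame, convex, coercive, transpose-symmetric loss $f:\mathbb R^{3\times3}\to[0,\infty)$ with the following properties.*

*(i) $\|G\|\le\omega(f(Z))$ for all $Z$ and all $G\in\partial f(Z)$.*

*(ii) For every sufficiently large $\gamma$, problem (2) with $h=h_0$ has a local minimizer with $X\ne Y$.*

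*If $\omega(t)=(1+t)^\alpha$ with rational $\alpha>1$, then $f$ is semialgebraic.*

Consequently, a positive tame growth bound $\omega$ guarantees a finite exact penalty for all tame problems obeying it **if and only if** (4) holds. The counterexamples satisfy the assumptions on $f$ and $h$ in [8, Theorem 1]. Those assumptions therefore do not yield an exact penalty, even with coercivity added.

Tameness cannot be dropped either. The next example, unlike the one in [6], has a convex loss.

**Proposition 1.** *There is a convex transpose-symmetric $f\ge0$ with $1$-Lipschitz gradient such that (2) with $h=h_0$ has an unequal critical point for every $\gamma>0$. For each $\Gamma>0$, there is a semialgebraic loss with the same properties for all $0<\gamma<\Gamma$. All these losses satisfy $\Phi((1,0,0)^\top)=0$.*

The second statement shows that $\gamma_\star$ admits no bound in terms of $n$, $r$, $h$, $\omega$ and an initial objective value.

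### 3.4 Explicit and Adaptive Penalties

The results of this subsection do not require tameness. Strong convexity gives a closed-form threshold.

**Theorem 3.** *Let $f$ be transpose-symmetric and $\mu$-strongly convex with $\mu>0$, with $L$-Lipschitz gradient and minimizer $A$. Let $h$ be proper, closed, convex and bounded below, and fix any $W\in\operatorname{dom}h$. Every critical point of (2) has $X=Y$ if*

$$\gamma>\tfrac54L\|A\|+L\sqrt{rL/\mu}\,\|W\|_2^2+\tfrac12\sqrt{L\,(h(W)-\inf h)}. \tag{8}$$

These are the assumptions behind bound (11) of [8], but the conclusion is no longer confined to a sublevel set.

For other losses, a penalty can be found during the run. Consider the rule used in [8, Eq. (20)]:

$$\gamma_k=\max\{\gamma_{k-1},\ \tfrac12\|G_k\|+\epsilon\},\qquad G_k\in\partial f(X_kY_k^\top). \tag{9}$$

An increase of $\gamma_k$ can raise the objective, which allows larger gradients and further increases. Condition (4) keeps this feedback bounded. Let $\omega^-(s)\in[0,\infty]$ denote the Lebesgue measure of $\{t\ge0:\omega(t)<s\}$.

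**Theorem 4.** *Suppose that Assumptions 1–3 and (4) hold. Let $\gamma_0>\beta$, $\gamma_0\ge2\epsilon>0$ and $X_0,Y_0\in\operatorname{dom}h$. Consider any sequence satisfying (9) and $\mathcal F_{\gamma_{k-1}}(X_k,Y_k)\le\mathcal F_{\gamma_{k-1}}(X_{k-1},Y_{k-1})$. Then $\gamma_\infty=\lim_k\gamma_k$ is finite, and*

$$\int_{\gamma_0}^{\gamma_\infty}\frac{\omega^-(s)}{s^2}\,ds\le\frac{\mathcal F_{\gamma_0}(X_0,Y_0)-m}{\gamma_0-\beta}. \tag{10}$$

*Suppose also that $h$ is convex, that $f$ is convex, coercive and $C^1$, and that each step is a sweep of exact alternating minimization. Then the iterates are bounded, and every accumulation point has the form $(X,X)$ with $X$ critical for (1).*

For example, let $f,h\ge0$ and $\rho=0$, and let $\nabla f$ be $L$-Lipschitz. Then $\omega(t)=\sqrt{2Lt}$ is admissible, and (10) gives $\gamma_\infty\le\gamma_0+2L\,\mathcal F_{\gamma_0}(X_0,Y_0)/\gamma_0$.

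## 4 Examples

Theorem 1 applies to each application loss in [8], combined with any tame weakly convex regularizer that is bounded below.

**Least-squares models.** Top-$k$ approximation, symmetric NMF and matrix completion have nonnegative convex losses with Lipschitz gradients. Corollary 1(b) applies.

**Models with a linear term.** Link prediction with the symmetrized hinge loss falls under Corollary 1(a), with $C$ the graph Laplacian. So does trace-regularized matrix sensing, with $C=I$. For the Max-Cut augmented Lagrangian with fixed multipliers, add and subtract a multiple of $\operatorname{tr}Z$. This makes $C\succeq0$ and leaves quadratics in the entries $Z_{ii}$ that are bounded below.

**The neural-network surrogate.** The nonconvex loss in [8, Section 4.4] is not covered by the theory there. It is a $C^1$ semialgebraic function of $P=\operatorname{sym}Z$. It consists of a linear term, squares of affine functions and of their positive parts, and positive multiples of $\|P\|^2$ and $\|c(P)\|^2$, where $c$ is quadratic. Hence

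$$\|\nabla f\|=O\big(1+\|P\|^2+\|c(P)\|^2\big)=O(1+f-\inf f),$$

and Corollary 1(b) applies.

## 5 Conclusion

For tame problems, the divergence of one integral decides whether a gradient growth bound makes the asymmetric relaxation exact at all critical points. The test is sharp for classes of problems; an individual problem may be exact without passing it. The threshold in Theorem 1 is not explicit, and Proposition 1 shows that it must depend on more than the usual problem constants. Finding useful bounds for specific losses without strong convexity remains open.

## A Details for Proofs

We use the following published facts.

- **(T1)** Sets defined from tame sets by first-order formulas are tame. A tame subset of $\mathbb R$ is a finite union of points and intervals [14].
- **(T2)** A tame family of nonempty sets has a tame selection [14].
- **(T3)** For a tame real function on an interval, removing finitely many points leaves intervals on which it is $C^1$ and monotone. Its derivative is tame [14].
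- **(T4)** Let $f$ be tame and locally Lipschitz, and let $Z(\cdot)$ be absolutely continuous. For almost every $t$, we have $(f\circ Z)'(t)=\langle G,\dot Z(t)\rangle$ for all $G\in\partial f(Z(t))$ [3, Theorem 5.8].
- **(T5)** Every o-minimal expansion of the real field has an o-minimal expansion containing the antiderivatives of its continuous one-variable functions [13].

By (T1), the graphs of $\partial f$ and $\partial h$ are tame when $f$ and $h$ are. For $\partial f$, use its description as the convex hull of limits of gradients, together with Carathéodory's theorem.

### A.1 Three Lemmas

**Lemma 1** ([8, 6]). *Under Assumptions 1 and 2, a solution of (5) that satisfies (6) has $X=Y$.*

*Proof.* Expansion gives

$$DY^\top-XD^\top=Z-Z^\top-DD^\top,\qquad Z-Z^\top=DU^\top-UD^\top.$$

In particular, $\|Z-Z^\top\|\le2\|U\|_2\|D\|$. By Assumption 2, every pair $(X,Y)$ and every $G\in\partial f(Z)$ satisfy

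$$\langle G,DY^\top-XD^\top\rangle\ge-\big(\lambda_{\max}(\operatorname{sym}G)+2\rho\|U\|_2^2\big)\|D\|^2. \tag{11}$$

The inner product of $D$ with the difference of the two equations in (5) is

$$0=\langle G,DY^\top-XD^\top\rangle+2\gamma\|D\|^2+\tfrac12\langle H_X-H_Y,D\rangle.$$

The last term is at least $\frac12\sigma_h\|D\|^2$. By (11) and (6), the right side is positive unless $D=0$. ∎

**Lemma 2.** *If $\omega(e)\ge s$, then $e\ge\omega^-(s)$. If (4) holds, then $\int_a^\infty\omega^-(s)s^{-2}\,ds=\infty$ for every $a>0$.*

*Proof.* If $\omega(e)\ge s$, monotonicity gives $\{t:\omega(t)<s\}\subseteq[0,e)$. For the second claim, Tonelli's theorem gives

$$\int_a^\infty\frac{\omega^-(s)}{s^2}\,ds=\int_0^\infty\!\int_{\max\{a,\omega(t)\}}^\infty\frac{ds}{s^2}\,dt=\int_0^\infty\frac{dt}{\max\{a,\omega(t)\}}=\infty.\qquad∎$$

**Lemma 3.** *Suppose that Assumptions 1–3 hold. If $\gamma\ge\beta$, $\mathcal F_\gamma(X,Y)\le c$ and $\gamma>\frac12\omega(c-m)-\frac14\sigma_h$, then $\Phi(U)\le\mathcal F_\gamma(X,Y)$.*

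*Proof.* Put $X_t=U+tD/2$, $Y_t=U-tD/2$, $Z_t=X_tY_t^\top$ and $\psi(t)=\mathcal F_\gamma(X_t,Y_t)$. The function

$$\tfrac12h(X_t)+\tfrac12h(Y_t)-\tfrac18\sigma_ht^2\|D\|^2$$

is finite, closed, convex and even on $[-1,1]$. It is therefore absolutely continuous and nondecreasing on $[0,1]$. Hence $\psi$ is absolutely continuous there as well.

By Clarke's chain rule [2, Theorem 2.3.10], for almost every $t$ the derivative of $f(Z_t)$ equals $\langle G_t,\dot Z_t\rangle$ for some $G_t\in\partial f(Z_t)$. Here $2t\dot Z_t=(tD)Y_t^\top-X_t(tD)^\top$. Apply (11) and Assumption 3 at $(X_t,Y_t)$, and note that $E(X_t,Y_t)\le\psi(t)-m$. For almost every $t\in(0,1)$, this gives

$$\psi'(t)\ge t\|D\|^2\Big(\gamma+\tfrac14\sigma_h-\tfrac12\omega(\psi(t)-m)\Big).$$

Since $\omega$ is continuous, there is $c'>c$ such that $\psi'\ge0$ almost everywhere on $\{\psi\le c'\}$. Suppose that $\psi$ takes the value $c'$, and let $t_*$ be the last time it does so. Then $\psi\le c'$ on $[t_*,1]$, so $c'=\psi(t_*)\le\psi(1)\le c$, which is false. Thus $\psi<c'$ on $[0,1]$, and $\psi(0)\le\psi(1)$. ∎

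### A.2 Proof of Theorem 1

**(i) The spectral condition.** Let $\mathcal B$ be the set of $\gamma>\max\{\beta,|\sigma_h|\}$ for which some solution $(X,Y,G,H_X,H_Y)$ of (5) violates (6). By Assumption 3, such a solution satisfies

$$\omega(E(X,Y))\ge2\gamma+\tfrac12\sigma_h\ge\gamma. \tag{12}$$

Suppose that $\mathcal B$ is unbounded. By (T1) it contains a half-line. By (T2) we can select a violating solution as a tame function of $\gamma$. By (T3), the selection and the functions $f(Z(\gamma))$, $h(X(\gamma))$ and $h(Y(\gamma))$ are $C^1$ on some half-line $[a,\infty)\subseteq\mathcal B$. Dots denote derivatives in $\gamma$.

Fix $\gamma>a$. By the definition of $\partial h$, the differentiable function

$$s\mapsto h(X(s))-\langle H_X(\gamma),X(s)\rangle-\tfrac12\sigma_h\|X(s)-X(\gamma)\|^2$$

is minimized at $s=\gamma$. Hence $\frac d{d\gamma}h(X)=\langle H_X,\dot X\rangle$, and likewise for $Y$.

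Let $\varphi(\gamma)=\mathcal F_\gamma(X(\gamma),Y(\gamma))$. By (T4) and (5), for almost every $\gamma>a$,

$$\varphi'=\langle GY+\gamma D+\tfrac12H_X,\dot X\rangle+\langle G^\top X-\gamma D+\tfrac12H_Y,\dot Y\rangle+\tfrac12\|D\|^2=\tfrac12\|D\|^2.$$

We also have $\varphi-m=E+\frac12(\gamma-\beta)\|D\|^2$. So the $C^1$ function $w=(\varphi-m)/(\gamma-\beta)$ is nonnegative and satisfies $w'=-E/(\gamma-\beta)^2$, which is (7). By (12) and Lemma 2,

$$w(a)\ge\int_a^\infty\frac{E}{(\gamma-\beta)^2}\,d\gamma\ge\int_a^\infty\frac{\omega^-(\gamma)}{\gamma^2}\,d\gamma=\infty.$$

This is a contradiction. Hence $\mathcal B$ is bounded, and (i) holds for any upper bound $\gamma_\star$ of $\mathcal B\cup\{\beta,|\sigma_h|\}$.

**(ii) Critical points.** By (i) and Lemma 1, every critical point has $X=Y$. Adding the equations in (5) shows that $X$ is critical for (1), with $H=(H_X+H_Y)/2\in\partial h(X)$.

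Conversely, let $(G+G^\top)X+H=0$ with $G\in\partial f(XX^\top)$ and $H\in\partial h(X)$. The set $\partial f(XX^\top)$ is convex and invariant under transposition, so it contains $\operatorname{sym}G$. Then $(X,X)$ solves (5) with loss subgradient $\operatorname{sym}G$ and $H_X=H_Y=H$.

**(iii) Minimizers.** We first show that $\Phi$ has finitely many critical values. Otherwise (T1)–(T3) give, on some interval, a tame $C^1$ curve of critical triples $(X,G,H)(t)$ with $\Phi(X(t))=t$. Differentiating as in (i) yields $1=\langle(G+G^\top)X+H,\dot X\rangle=0$ almost everywhere, which is impossible.

Fix $c$ larger than $\inf\Phi$ and than all critical values. Enlarge $\gamma_\star$ so that $\gamma_\star\ge\frac12\omega(c-m)-\frac14\sigma_h$.

A local minimizer of $\mathcal F_\gamma$ is critical, so it has the form $(X,X)$, and then $X$ locally minimizes $\Phi$. Conversely, let $\bar X$ be a local minimizer of $\Phi$, so that $\Phi(\bar X)<c$. If a pair near $(\bar X,\bar X)$ had $\mathcal F_\gamma(X,Y)<\Phi(\bar X)$, Lemma 3 would give $\Phi(U)<\Phi(\bar X)$ with $U$ near $\bar X$. Thus $(\bar X,\bar X)$ is a local minimizer of $\mathcal F_\gamma$.

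Lemma 3 also excludes pairs with $\mathcal F_\gamma(X,Y)<\inf\Phi$, so the infima agree. Global minimizers of $\mathcal F_\gamma$ have equal factors, and their correspondence follows. ∎

### A.3 Proof of Corollary 1

In each case we verify Assumption 3 and (4).

**Case (a).** The loss depends only on $\operatorname{sym}Z$, so $\rho=0$. After adding constants, we may assume that $\ell_i\ge0$ and $\tilde h(X):=h(X)+\langle C,XX^\top\rangle\ge0$. Take $\beta=\|C\|_2$ and $m=0$. Then

$$E=\sum_i\ell_i(\langle A_i,Z\rangle)+\tfrac12\tilde h(X)+\tfrac12\tilde h(Y)+\tfrac12\langle\beta I-C,DD^\top\rangle\ge\max_i\ell_i(\langle A_i,Z\rangle).$$

Let $\ell$ be one of the $2p$ functions $z\mapsto\ell_i(\pm z)$. We construct a tame continuous nondecreasing $\omega_\ell\ge1$ that satisfies (4) and has $|\xi|\le\omega_\ell(\ell(z))$ for all $z\ge0$ and $\xi\in\partial\ell(z)$.

By (T3), $\ell$ is $C^1$ with monotone derivative on some $[z_0,\infty)$ with $z_0\ge0$. If $\ell'$ is bounded there, a constant $\omega_\ell$ works. Otherwise $\ell'$ increases to $+\infty$, because $\ell\ge0$, and we may assume that $\ell'(z_0)\ge1$. Let $M$ bound the absolute values of the subgradients on $[0,z_0]$. Define

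$$\omega_\ell(t)=M\quad(t\le\ell(z_0)),\qquad\omega_\ell(\ell(z))=\max\{M,\ell'(z)\}\quad(z\ge z_0).$$

The substitution $t=\ell(z)$ gives

$$\int_{\ell(z_0)}^\infty\frac{dt}{\omega_\ell(t)}=\int_{z_0}^\infty\frac{\ell'(z)\,dz}{\max\{M,\ell'(z)\}}=\infty.$$

By (T1), the maximum $\bar\omega$ of the functions $\omega_\ell$ eventually equals one of them, so it satisfies (4). Every $G\in\partial f(Z)$ has the form $C+\sum_i\xi_iA_i$ with $\xi_i\in\partial\ell_i(\langle A_i,Z\rangle)$. Hence $\omega=\|C\|+\bar\omega\sum_i\|A_i\|$ is admissible and satisfies (4).

**Case (b).** Take $\beta=0$, $m=\inf f+\inf h$ and $\omega(t)=K(1+t)$. If $\nabla f$ is $L$-Lipschitz, the descent lemma at $Z-\nabla f(Z)/L$ gives $\|\nabla f(Z)\|^2\le2L(f(Z)-\inf f)$, so a suitable $K$ exists.

**Case (c).** Let $L$ be the Lipschitz constant of $\nabla f$. Take $\rho=L$ and any $\beta>0$, and put $Q=\|Z\|+\|D\|^2$. As in [8, Appendix A.6],

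$$\|X\|^2+\|Y\|^2=\|D\|^2+2\operatorname{tr}Z\le2\sqrt n\,Q.$$

The lower bound on $f$ and the affine minorant of $h$ then give a constant $K$ with

$$\mathcal F_\beta\ge\min\{a,\beta/2\}\,Q-K(1+\sqrt Q). \tag{13}$$

Thus $m=\inf\mathcal F_\beta$ is finite and $Q=O(1+E)$. Since $\|G\|\le\|\nabla f(0)\|+LQ$ and $\|U\|_2^2\le\sqrt n\,Q$, an affine $\omega$ is admissible. ∎

### A.4 Proof of Theorem 2

For $t>0$, define the transpose-symmetric affine function

$$a_t(Z)=Z_{22}+Z_{01}+Z_{10}-Z_{11}/t-t.$$

Its gradient $N_t$ satisfies $\langle N_t,N_{t'}\rangle=3+1/(tt')$. Write a feasible pair as $X=u+v$ and $Y=u-v$, where $u_0=1$ and $v_0=0$. Then

$$a_t(XY^\top)=u_2^2-v_2^2+\frac{v_1^2-(u_1-t)^2}{t},\qquad\tfrac\gamma2\|D\|^2=2\gamma(v_1^2+v_2^2). \tag{14}$$

**Construction.** We have $\int_0^\infty dt/\omega(t)<\infty$. Since $t/(2\omega(t))\le\int_{t/2}^t d\xi/\omega(\xi)$, it follows that $\omega(t)/t\to\infty$. We can therefore fix $\eta\in(0,1/11]$ such that $\omega(t)\ge3\sqrt\eta\,(1+t)$ for all $t\ge0$. Set

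$$b(\tau)=\tfrac12\omega(\eta\tau/4),\qquad s(\tau)=\int_\tau^\infty\frac{d\xi}{b(\xi)}>0.$$

Choose $\tau_0\ge16$ such that $\tau/b(\tau)+s(\tau)\le1$ for all $\tau\ge\tau_0$. Define

$$q(Z)=\|Z\|+Z_{22}^2+(Z_{01}+Z_{10})^2,\qquad g_{\tau,t}(Z)=\tau+b(\tau)\big(a_t(Z)+s(\tau)\big),$$

$$f(Z)=\max\Big\{\eta q(Z),\ \sup_{t>0,\ \tau_0\le\tau\le t^2}g_{\tau,t}(Z)\Big\}.$$

This function is convex, nonnegative, coercive and transpose-symmetric. It is tame by (T5) and (T1). If $\omega(t)=(1+t)^\alpha$ with rational $\alpha>1$, then $b$, $s$ and $f$ are semialgebraic.

**(i) Finiteness and the gradient bound.** Suppose that $g_{\tau,t}(Z)\ge0$ for an admissible index. Then $a_t(Z)\ge-1$. Multiply by $t\ge4$, and use $t\le t^2/4$ and $tz\le t^2/4+z^2$:

$$t^2\le t+tZ_{22}+t(Z_{01}+Z_{10})-Z_{11}\le\tfrac34t^2+q(Z).$$

Hence $\tau\le t^2\le4q(Z)$. On a bounded set of matrices, only a compact set of indices can therefore contribute to $f$. So $f$ is finite, and $\partial f(Z)$ is the convex hull of the subdifferentials of the pieces attaining the maximum [5, Theorem VI.4.4.2].

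If $g_{\tau,t}$ attains the maximum, then $g_{\tau,t}(Z)\ge0$. Its gradient has norm at most

$$2b(\tau)=\omega(\eta\tau/4)\le\omega(\eta q(Z))\le\omega(f(Z)).$$

A subgradient of $\eta q$ has norm at most

$$\eta(1+3\sqrt q)\le3\sqrt\eta\,(1+\eta q)\le\omega(\eta q)\le\omega(f(Z)).$$

This proves (i).

**(ii) Unequal local minimizers.** Let $\gamma\ge b(\tau_0)/2$, and choose $\tau\ge\tau_0$ with $b(\tau)=2\gamma$. Consider the unequal pair $(\bar X,\bar Y)$ given by

$$\bar u=(1,\sqrt{2\tau},0)^\top,\qquad\bar v=(0,0,\sqrt{s(\tau)})^\top.$$

Its product $\bar Z$ has $q(\bar Z)=1+10\tau+s(\tau)+s(\tau)^2\le11\tau$, so $\eta q(\bar Z)\le\tau$. By (14), $a_t(\bar Z)\le-s(\tau)$ for all $t>0$. Since $b$ is nondecreasing, every admissible index $(\tau',t)$ satisfies

$$g_{\tau',t}(\bar Z)\le\tau'+\int_{\tau'}^{\tau}\frac{b(\tau')}{b(\xi)}\,d\xi\le\tau,$$

whether $\tau'\le\tau$ or $\tau'>\tau$. Hence $\mathcal F_\gamma(\bar X,\bar Y)\le\tau+b(\tau)s(\tau)$.

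Now take any feasible pair with $u_1>\sqrt\tau$. The index $(\tau,u_1)$ is admissible, and (14) gives

$$\mathcal F_\gamma(X,Y)\ge g_{\tau,u_1}(XY^\top)+b(\tau)(v_1^2+v_2^2)\ge\tau+b(\tau)s(\tau).$$

These pairs form a neighborhood of $(\bar X,\bar Y)$ in the feasible set. Thus $(\bar X,\bar Y)$ is a local minimizer. ∎

### A.5 Proof of Proposition 1

Keep $a_t$ and $N_t$ from Section A.4, and let $t_k=2^k$ for $k\ge1$. Define

$$\mathcal C=\{Z:a_{t_k}(Z)\le-t_k/4\text{ for all }k\},\qquad f(Z)=\tfrac12\operatorname{dist}(Z,\mathcal C)^2.$$

The set $\mathcal C$ is closed, convex and invariant under transposition, and it contains $\operatorname{diag}(1,0,0)$. So $f$ is convex and transpose-symmetric, and $\Phi((1,0,0)^\top)=0$. The gradient $\nabla f(Z)=Z-\operatorname{proj}_{\mathcal C}Z$ is $1$-Lipschitz.

Given $\gamma>0$, choose $k$ with $t_k>32\gamma$. Since $\|N_{t_k}\|^2\le4$, the number $s=t_k/4-2\gamma\|N_{t_k}\|^2$ is positive. Take the pair with $u=(1,t_k,0)^\top$ and $v=(0,0,\sqrt s)^\top$, and put $Z'=Z-2\gamma N_{t_k}$.

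By (14), $a_{t_k}(Z')=-t_k/4$, so $Z'$ is the projection of $Z$ onto the $k$-th half-space. For $j\ne k$, we have $\langle N_{t_j},N_{t_k}\rangle>0$ and $|t_k-t_j|\ge t_j/2$. Therefore

$$a_{t_j}(Z')\le a_{t_j}(Z)\le-(t_k-t_j)^2/t_j\le-t_j/4.$$

Hence $Z'=\operatorname{proj}_{\mathcal C}Z$ and $\nabla f(Z)=2\gamma N_{t_k}$.

By (14), the derivative of $\mathcal F_\gamma$ along the feasible set at this pair equals that of

$$2\gamma\Big(u_2^2+v_1^2+\frac{v_1^2-(u_1-t_k)^2}{t_k}\Big),$$

which is zero. The pair is thus critical and has unequal factors.

For the semialgebraic version, keep only the half-spaces with $k\le K$, where $2^K>32\Gamma$, and apply the same argument with $k=K$. ∎

### A.6 Proof of Theorem 3

Put $\kappa=L/\mu$, $a=\|A\|$, $B=\sqrt{r\kappa}\,\|W\|_2^2$ and $\delta=h(W)-\inf h$. By convexity, $\langle H_X,X-W\rangle\ge-\delta$ and $\langle H_Y,Y-W\rangle\ge-\delta$. Pair the equations in (5) with $X-W$ and $Y-W$, respectively, and add them:

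$$2\langle G,Z\rangle+\gamma\|D\|^2\le\delta+\langle G,WY^\top+XW^\top\rangle. \tag{15}$$

Define $s\ge0$ by $Ls^2=\langle G,Z-A\rangle$. Cocoercivity gives $\|G\|\le Ls$, so $\langle G,Z\rangle\ge Ls^2-Lsa$. Strong convexity gives $\|Z-A\|\le\sqrt\kappa\,s$. Since $\operatorname{rank}Z\le r$, we obtain $\operatorname{tr}Z\le\sqrt r\,\|Z\|\le\sqrt{r\kappa}\,(a+s)$.

Using $(\|X\|+\|Y\|)^2\le2\|D\|^2+4\operatorname{tr}Z$, we get

$$\begin{aligned}\|WY^\top+XW^\top\|&\le\sqrt2\,\|W\|_2\|D\|+2\sqrt{B(a+s)}\\&\le\sqrt2\,\|W\|_2\|D\|+2B+\tfrac12(a+s).\end{aligned}$$

By (8), $\gamma\ge L\|W\|_2^2$, and so $\sqrt2\,Ls\|W\|_2\|D\|\le\frac12Ls^2+\gamma\|D\|^2$. Substituting these estimates into (15) gives

$$Ls^2\le\delta+Ls\big(\tfrac52a+2B\big),\qquad\text{hence}\qquad s\le\tfrac52a+2B+\sqrt{\delta/L}.$$

Thus $\frac12\|G\|\le\frac12Ls<\gamma$ by (8). Lemma 1 with $\rho=\sigma_h=0$ gives $X=Y$. ∎

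### A.7 Proof of Theorem 4

**Bounded penalties.** Let $E_k=E(X_k,Y_k)$ and

$$w_k=\frac{\mathcal F_{\gamma_k}(X_k,Y_k)-m}{\gamma_k-\beta}=\frac{E_k}{\gamma_k-\beta}+\tfrac12\|D_k\|^2\ge0.$$

Let $d_k\ge0$ be the decrease of $\mathcal F_{\gamma_{k-1}}$ in step $k$. Then

$$w_{k-1}-w_k=\frac{d_k}{\gamma_{k-1}-\beta}+\int_{\gamma_{k-1}}^{\gamma_k}\frac{E_k}{(s-\beta)^2}\,ds. \tag{16}$$

If $\gamma_k>\gamma_{k-1}$, then $\omega(E_k)\ge\|G_k\|=2(\gamma_k-\epsilon)\ge\gamma_k$. By Lemma 2, the integrand in (16) is then at least $\omega^-(s)/s^2$. Summing over $k$ proves (10). The second part of Lemma 2 gives $\gamma_\infty<\infty$.

**Accumulation points.** Under the additional hypotheses, each block problem is $\gamma_{k-1}$-strongly convex. Hence

$$d_k\ge\tfrac12\gamma_{k-1}\big(\|X_k-X_{k-1}\|^2+\|Y_k-Y_{k-1}\|^2\big).$$

By (16), the squared steps are summable, so the steps tend to zero.

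A finite coercive convex loss satisfies $f(Z)\ge a\|Z\|-b$ for some $a>0$, and $h$ has an affine minorant. These are the only properties used in (13), so $\mathcal F_{\gamma_0}$ is coercive. Since $\mathcal F_{\gamma_0}(X_k,Y_k)\le m+(\gamma_\infty-\beta)w_0$, the iterates are bounded.

The optimality conditions of the two blocks are

$$\begin{aligned}-2\big[\nabla f(X_kY_{k-1}^\top)Y_{k-1}+\gamma_{k-1}(X_k-Y_{k-1})\big]&\in\partial h(X_k),\\-2\big[\nabla f(X_kY_k^\top)^\top X_k-\gamma_{k-1}D_k\big]&\in\partial h(Y_k).\end{aligned}$$

Pass to the limit along a convergent subsequence. The graph of $\partial h$ is closed and $\nabla f$ is continuous, so the limit $(X,Y)$ solves (5) with $\gamma=\gamma_\infty$. Rule (9) gives $\gamma_\infty\ge\frac12\|\nabla f(Z)\|+\epsilon$. Lemma 1 with $\rho=\sigma_h=0$ yields $X=Y$, and adding the equations in (5) shows that $X$ is critical for (1). ∎
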